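# ONLINE CHECKPOINTING FOR STATES OF VARYING SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of online checkpointing for adjoint calculations counts memory in checkpoints of equal size. With adaptive meshes or compression, the sizes of the states vary and become known only during the forward integration. We ask how much additional memory is then needed to attain the repetition number of the best offline schedule with memory $M$. The unit of memory is a known upper bound on the size of one state, and only stored states are charged. We give a deterministic online algorithm for which $O(\log^3 M)$ additional units suffice, whatever the sizes, the number of time steps, and the repetition number. For each fixed repetition number $r\ge2$ and large $M$, every deterministic online procedure needs $\Omega(\log^2 M)$ additional units. If all sizes are multiples of $1/\kappa$ for a fixed power of two $\kappa\ge 2^{11}$, the two bounds become $\Theta(\log M)$, and three different sizes already force this amount. For equal sizes, no additional memory is needed.

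**Key words.** online checkpointing, adjoint calculation, adaptive meshes, repetition number, lower bounds

**AMS subject classifications.** 65Y20, 68W27, 68W40

## 1. Introduction.

The adjoint of a nonlinear time-stepping procedure consumes the states of the forward solution in reverse order. When these states do not fit into memory, some are kept as checkpoints and the others are recomputed. The largest number of evaluations of a single time step is called the repetition number. It bounds the work spent on time steps as a multiple of one forward integration, even if the steps differ in cost.

For a known number of time steps, binomial checkpointing is optimal [3, 4]. Adaptive time stepping calls for online procedures, which place the checkpoints before that number is known. Stumm and Walther [11] proved that the procedure of [6] minimizes the total number of evaluations in the range of repetition number two. They also gave an almost optimal procedure for repetition number three. Wang, Moin, and Iaccarino [12] attain the minimal repetition number for every number of time steps. By this measure, ignorance of the future costs nothing.

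A central motivation in [11] is that the memory should be fixed in advance, and this is achieved by fixing the number of checkpoints. The two are equivalent only if all states have the same size. In goal-oriented error control, one of the applications named there, the spatial mesh may change as well. The forward integration then takes the form

**for** $q=1,2,\ldots$
  $x_q=F_{q-1}(x_{q-1})$
  **observe the size** $m_q$ **of** $x_q$
  **test stopping criterion**

The same situation arises when checkpoints are compressed. We scale the sizes so that $0<m_q\le1$. For $0$ additional memory one can always integrate once merely to learn the sizes, but this raises the repetition number by one. Our question is: *how much additional memory does an online procedure need to attain the repetition number of the best offline schedule with memory $M$?*

To see the difficulty, suppose that two interleaved sequences of small states can both serve as checkpoints. One needs slightly less memory, and the other lies slightly further ahead. Which is better depends on sizes not yet seen. Keeping both doubles the memory, whereas each choice between them may lose a fraction of a checkpoint.

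Table 1.1 summarizes the answer. The upper bounds hold for all repetition numbers simultaneously. The lower bounds hold for deterministic procedures, each fixed repetition number $r\ge2$, and large $M$, even if the number of time steps is announced beforehand.

TABLE 1.1
*Additional memory. Here $\kappa\ge2^{11}$ is a power of two.*

| Sizes | Necessary | Sufficient |
|---|---|---|
| all equal [12] | $0$ | $0$ |
| multiples of $1/\kappa$, $\kappa$ fixed | $\Omega(\log M)$ | $O(\log M)$ |
| multiples of $1/\kappa$, $\kappa\le M$ | $\Omega(\log\kappa\,\log M)$ | $O(\log^2\kappa\,\log M)$ |
| arbitrary | $\Omega(\log^2M)$ | $O(\log^3M)$ |

Varying sizes have been treated offline by dynamic programming [1, 5]. As shown in [1], it can then pay to discard a checkpoint before its adjoint step, so we admit such schedules in both bounds. Dynamic tensor rematerialization [8] takes sizes into account online, but its upper bound concerns uniform chains. We know of no earlier online guarantee for the repetition number with varying sizes.

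Our algorithm stores a tree of surviving paths, as does the online Viterbi algorithm [10]. Decoding with bounded delay, a related problem, is studied in [2]. We force the paths to merge by rounding their values. Rounding within a dynamic program is a classical device [7], and the division of the error among logarithmically many scales is borrowed from quantile summaries [9].

Section 2 contains the model, the algorithm, and the proofs of both bounds. Section 3 describes a polynomial-time variant, and section 4 lists what remains open.

## 2. Online checkpointing for varying sizes.

A *schedule* for the states $x_0,\ldots,x_l$ has a work area that holds one state. It may advance this state by one time step, store it, or deliver it to the adjoint calculation. It may also delete a stored state, or load a stored state or $x_0$ into the work area. It must deliver $x_l,\ldots,x_0$ in this order. Its *memory* is the largest total size of the states stored at one time. The work area, the state $x_0$, and bookkeeping such as the list of sizes are not charged.

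An *online procedure* is deterministic and begins with a forward sweep that evaluates each time step once. After computing $x_q$, it learns $m_q$, may delete stored states, and may store $x_q$. Then it learns whether $q=l$. After the sweep it may continue with any schedule. All logarithms below are binary.

For $p<q$, let $S_r(p,q)$ be the least memory needed to deliver $x_{q-1},\ldots,x_p$ when $x_p$ plays the role of $x_0$ and no step is evaluated more than $r$ times. We set $S_r(p,q)=\infty$ if this is impossible. The optimal offline repetition number for memory $M$ is

$$r^*=\min\{r\ge1: S_r(0,l+1)\le M\}.$$

When checkpoints are simply counted, the following classical result applies, with $\beta(c,r)=\binom{c+r}{c}$.

THEOREM 2.1 (binomial checkpointing). *Let $c\ge1$ and $r\ge0$. One can deliver $n$ consecutive states in reverse order, with at most $r$ evaluations of each step and at most $c$ states stored at any time, the first state included, if and only if $n\le\beta(c,r)$.*

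*Proof.* See [3, 4]. ∎

The *restriction* of a schedule to $(p,q)$ consists of its actions on the states with indices strictly between $p$ and $q$, up to the delivery of $x_p$. If $x_p$ is loaded whenever it is needed, this is a schedule for $x_p,\ldots,x_{q-1}$. Hence

$$S_r(p',q')\le S_r(p,q)\qquad\text{for } p\le p'<q'\le q. \tag{2.1}$$

We can also restrict the remainder of a schedule from any moment at which no state in $(p,q)$ is stored, is in the work area, or has been delivered.

A moment is called *past $p$* if the state in the work area has an index greater than $p$ and $x_p$ has not yet been delivered. At such a moment, all steps up to $x_p$ have been evaluated at least once.

A *chain* is a sequence $0=p_0<\dots<p_n$. We write $v_i=m_{p_1}+\dots+m_{p_i}$ and call $v_n$ its weight. Suppose that $p_n=l$ and

$$v_i+S_{r-1}(p_i,p_{i+1})\le N\qquad\text{for }0\le i<n. \tag{2.2}$$

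If the forward sweep leaves $x_{p_1},\ldots,x_{p_{n-1}}$ in memory, one can deliver $x_l$ and reverse the gaps from last to first. This needs memory at most $N$ and gives repetition number at most $r$. Schedules of any other form save at most one unit of memory.

PROPOSITION 2.1 (reduction to chains). *If $r\ge1$ and $S_r(0,l+1)\le M$, then some chain ending at $l$ satisfies (2.2) with $N=M+1$.*

*Proof.* Fix a schedule with memory at most $M$ and repetition number at most $r$. For $p<l$, let $\varphi(p)$ be the minimum, over all moments past $p$, of the total size of the stored states with indices in $[1,p]$. Call a chain admissible if any two consecutive elements $p<q$ satisfy

$$S_{r-1}(p,q)\le M-\varphi(p).$$

Let $0<y<l$, and consider a moment at which $\varphi(y)$ is attained. The stored indices below $y$, together with $0$ and $y$, form a chain. For consecutive elements $p<q$, restrict the remainder of the schedule to $(p,q)$. This restriction evaluates each step at most $r-1$ times. It stores states only at moments past $p$, so its memory is at most $M-\varphi(p)$. Thus the chain is admissible, and its weight is at most $\varphi(y)+1$.

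The same argument, applied when $x_l$ is first computed, gives an admissible chain ending at $l$. Choose one of least weight. Its initial parts have least weight among the admissible chains with the same end points. Hence $v_i\le\varphi(p_i)+1$ for $i<n$, and (2.2) follows. ∎

### 2.1. An algorithm with polylogarithmic additional memory.

Let $M\ge2$. Assume that all sizes are multiples of $1/\kappa$, where $\kappa\in\{1,2,4,\ldots\}$, or put $\kappa=\infty$ if there is no such restriction. Define

$$h=1+\lceil\log\min\{\kappa,N\}\rceil,\qquad H=4h+101,\qquad \zeta=4H(h+2)(1+\log N),$$

where $N$ is the least positive integer with $N\ge M+2+\zeta$. Since $\zeta=O(\log^3N)$, we have $N=O(M)$ and

$$N+H=M+O(h^2\log M). \tag{2.3}$$

A shortest-path computation can find a chain satisfying (2.2) on the fly. However, all states on all surviving paths would have to be stored. We therefore round the weights upward, so that many paths tie and only the most advanced one has to be kept. Fine roundings are made often and coarse roundings rarely.

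For $z\ge0$, let $B(z)$ be the largest power of two not exceeding $\max\{1,(N-z)/H\}$. Put $\gamma_j=2^j$ for integers $j\ge0$, and $\gamma_j=2^{\lfloor 3j/2\rfloor}$ for integers $j<0$. For a dyadic rational $z\ge0$, let $j(z)$ be the largest integer $j$ such that $2^j\le B(z)$ and $z$ is a multiple of $2^j$. The *grid width* at $z$ is

$$g(z)=\gamma_{j(z)}/B(z).$$

It is a power of two, it is at most one, and $z$ is a multiple of it. For $u\ge0$ and $0<m\le1$, define

$$R(u,m)=g^*\left\lceil \frac{u+m}{g^*}\right\rceil,\qquad g^*=\max\{g(z): z\text{ dyadic},\ u\le z<u+m\}.$$

**Algorithm I:** Online Checkpointing for States of Varying Size

**Start:** Set $r=1$, $Q=\{0\}$, $V(0)=0$
**for** $q=1,2,\ldots$

1. Evaluate $x_q$. Remove from $Q$ every $p$ with $V(p)+S_{r-1}(p,q)>N$.
2. **If** $Q=\emptyset$, **then** set $r=r+1$ and $Q=\{0\}$.
3. Let $\pi(q)$ be the element of $Q$ with the least value $V$. Set $V(q)=R(V(\pi(q)),m_q)$.
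4. Remove from $Q$ every $p$ with $V(p)\ge V(q)$. Insert $q$ into $Q$.
5. Delete every stored state whose index is neither in $Q$ nor an ancestor, under $\pi$, of an element of $Q$. Store $x_q$.
6. **If** the stopping criterion is fulfilled, **then** keep only the ancestors of $q$ and reverse along this chain.

The set $Q$ contains the candidates for the last checkpoint of the chain, and $\pi(q)$ is the parent of $q$. The value $V(q)$ is an upper bound on the weight of the chain formed by $q$ and its ancestors. For finite $\kappa$, all values are multiples of $1/\kappa$. The test in step 1 involves only sizes that have already been observed.

The chain ending at $q$ always satisfies (2.2) for the current $r$. If $Q$ remains nonempty in step 1, this follows by induction from the test. Otherwise $q\ge2$, and the chain ending at $q-1$ shows that $S_r(0,q)\le N$ for the old value of $r$. This is (2.2) for the chain $0<q$ and the new value of $r$.

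Two things remain to be shown: the rounding loses little, and the stored tree fits into memory. For the first, let $Z$ be the union of the intervals $[z,z+g(z)]$ over all dyadic $z\in[0,N+1]$ with $g(z)>1/\kappa$. Define the nondecreasing function

$$\Psi(u)=\bigl|[0,u]\setminus Z\bigr|,$$

where the bars denote Lebesgue measure.

PROPOSITION 2.2 (rounding). *Let $0\le u\le N$ and $0<m\le1$, both multiples of $1/\kappa$ if $\kappa$ is finite. Write $R=R(u,m)$. Then*

1. *$u+m\le R\le\lceil u+m\rceil$, and $R$ is a multiple of $g(z)$ for every dyadic $z\in[u,R)$;*
2. *$\Psi(R)\le\Psi(u)+m$;*
3. *$v\le\Psi(v)+\zeta$ for every $v\ge0$.*

*Proof.* The inequalities in the first assertion hold because every integer is a multiple of $g^*$. If $u\le z<u+m$, then $g(z)\le g^*$. If $u+m\le z<R$, then $z$ is a multiple of $g(z)$ but not of $g^*$, so $g(z)<g^*$. In both cases $R$ is a multiple of $g(z)$.

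For the second assertion, let $e=R-u-m$, so that $0\le e<g^*$. The case $e=0$ is clear. If $e>0$, then $g^*>1/\kappa$. Choose $z\in[u,u+m)$ with $g(z)=g^*$. The interval $[z,\min\{z+g^*,R\}]$ lies in $Z\cap[u,R]$ and has length at least $e$. Hence $\Psi(R)-\Psi(u)\le R-u-e=m$.

For the third assertion, we show that $|Z|\le\zeta$. The function $B(z)$ takes at most $1+\log N$ values. The part of $[0,N+1]$ on which it equals a given $B$ is an interval of length at most $3HB$. For $2^j\le B$, this interval contains at most $4HB/2^j$ multiples of $2^j$. Its points with $j(z)=j$ therefore contribute at most $4H\gamma_j/2^j$ to $|Z|$.

At most $h$ indices $j\ge0$ satisfy $B/\kappa<2^j\le B$, and $\sum_{j<0}\gamma_j/2^j=2$. Thus each value of $B$ contributes at most $4H(h+2)$. ∎

PROPOSITION 2.3 (size of the stored tree). *During the forward sweep, Algorithm I uses memory at most $N+H$.*

*Proof.* Consider the end of iteration $q$, and put $\tau=V(\pi(q))\le N$. This is the least value in $Q$. It does not decrease while $r$ is unchanged, and an increase of $r$ discards all earlier stored states.

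Consequently, the parent of every stored state has value at most $\tau$. A newly stored state has a value greater than $\tau$ and greater than the values of the other elements of $Q$. Hence the stored states have distinct values.

Say that a stored state $x_p$ *covers* the points of the interval $[V(\pi(p)),V(p))$. The length of this interval, which we call the length of the state, is at least $m_p$ and less than two. Let $\nu(z)$ be the number of stored states covering $z$. The occupied memory is at most $\int_0^\infty\nu(z)\,dz$.

The function $\nu$ is nondecreasing on $[0,\tau)$. Indeed, let $z\le z'<\tau$. A state covering $z$ lies on the chain of an element of $Q$, so either it or one of its descendants covers $z'$. Two states covering $z$ cannot lie on one chain, so they lead to different states covering $z'$.

Write $B=B(\tau)=2^b$. For $z\ge\max\{0,\tau-4B\}$ we have $(N-z)/H<4B$, and thus $B(z)\le2B$. Proposition 2.2 now gives the following fact.

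(G) If a stored state covers a multiple $z\ge\tau-4B$ of $2^j$, where $j\le b+1$, then its value is a multiple of $\gamma_j/(2B)$.

First, we bound the integral above $\tau$. Let $z\ge\tau-1$ and $i\le0$. A state that covers $z$ and has length in $(2^i,2^{i+1}]$ also covers a multiple of $2^i$ that is at least $\tau-3$. Its value lies in $(z,z+2^{i+1}]$. By (G), the number of such states is at most

$$2^{i+1}\cdot 2B/\gamma_i\le 6B\,2^{-i/2}. \tag{2.4}$$

Every stored state with value greater than $\tau$ covers $\tau$. Therefore

$$\int_\tau^\infty\nu(z)\,dz\le\sum_{i\le0}12B\,2^{i/2}\le41B.$$

Second, we bound the integral below $\tau$, assuming $\tau>0$. Let $z_j$ be the largest multiple of $2^j$ that is less than $\tau$. Then $0\le z_j-z_{j+1}\le2^j$, and $z_j\to\tau$ as $j\to-\infty$. Monotonicity of $\nu$ yields

$$\int_0^\tau\nu(z)\,dz\le\tau\,\nu(z_{b+1})+\sum_{j\le b}2^j\nu(z_j).$$

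*Case* 1 ($j=b+1$). By (G), a state covering the integer $z_j$ has an integer value. This value exceeds $z_j$ and is at most $z_j+1$ by Proposition 2.2. Hence $\nu(z_{b+1})\le1$.

*Case* 2 ($0\le j\le b$). The states covering $z_j$ have values in $(z_j,z_j+2)$. By (G) and the restriction on the sizes,

$$2^j\nu(z_j)\le\min\{4B,\ 2\kappa\,2^j\}.$$

The $h$ largest indices contribute at most $4hB$. If there are further indices, then $h=1+\log\kappa$, and these indices contribute at most $2\kappa\,2^{b-h+1}=2B$.

*Case* 3 ($j<0$). By (G), at most $2^j\cdot2B/\gamma_j\le3B\,2^{-j/2}$ states of length at most $2^j$ cover $z_j$. Adding (2.4) for $i=j,\ldots,0$ gives $\nu(z_j)\le24B\,2^{-j/2}$. Thus the negative indices contribute at most $58B$.

Altogether, the occupied memory is at most

$$\tau+(4h+101)B=\tau+HB\le\tau+\max\{H,N-\tau\}\le N+H.\qquad∎$$

THEOREM 2.2 (upper bound). *Let $M\ge2$. For every $l\ge1$ and all sizes in $(0,1]$, multiples of $1/\kappa$ if $\kappa$ is finite, Algorithm I has repetition number at most $r^*$ and uses memory*

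$$M+O\bigl((1+\log\min\{\kappa,M\})^2\log M\bigr).$$

*The implied constant is absolute.*

*Proof.* The memory bound follows from (2.2), (2.3), and Proposition 2.3. It remains to show that the variable $r$ never exceeds $r^*$.

Suppose that it reaches $r^*$ in iteration $q_0$, with $q_0=0$ if $r^*=1$. Take the chain $p_0<\dots<p_n=l$ provided by Proposition 2.1 for $r^*$. We prove the following claim by induction on $q=q_0,\ldots,l$. After iteration $q$ we have $r=r^*$, and $Q$ contains an index $p$ with

$$p\ge p_i,\qquad \Psi(V(p))\le v_i+1, \tag{2.5}$$

where $p_i$ is the last element of the chain not exceeding $q$.

*Case* $q=q_0$. Take $p=q_0$. Either $p=0$ or its parent is $0$, so $\Psi(V(p))\le1$ by Proposition 2.2.

*Induction step* $q-1\Rightarrow q$. Let $p$ and $i$ satisfy the claim for $q-1$. Then $p_i\le p<q\le p_{i+1}$. By (2.1) and Proposition 2.2,

$$V(p)+S_{r-1}(p,q)\le v_i+1+\zeta+S_{r-1}(p_i,p_{i+1})\le M+2+\zeta\le N.$$

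Thus $p$ survives step 1, the value of $r$ is unchanged, and $V(\pi(q))\le V(p)$.

If $q=p_{i+1}$, then $\Psi(V(q))\le\Psi(V(p))+m_q\le v_{i+1}+1$, so $q$ is the required index. If $q<p_{i+1}$, then either $p$ survives step 4, or $V(q)\le V(p)$ and $q$ takes its place in (2.5). ∎

### 2.2. A lower bound for every repetition number $r\ge2$.

We now show that the additional memory must grow with $M$, even for a procedure designed for a single repetition number and a single length.

THEOREM 2.3 (lower bound). *Fix $r\ge2$, and let $M$ be sufficiently large in terms of $r$. Let $\eta\in\{1,2,4,\ldots\}$ satisfy $k:=4^{\eta+3}\le M^{1/6}$. Then there is a length $l$ with the following property. Suppose that an online procedure, which may depend on $r$, $M$, $\eta$, and $l$, has repetition number at most $r$ and memory at most $M+\Delta$ whenever all sizes are multiples of $1/(8\eta k)$ and $S_r(0,l+1)\le M$. Then*

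$$\Delta\ge D-3,\qquad D:=2^{-13}\eta\log M.$$

For a power of two $\kappa\ge2^{11}$, or for $\kappa=\infty$, take the largest permitted $\eta$ with $8\eta k\le\kappa$. This gives $\Delta=\Omega(\log\min\{\kappa,M\}\cdot\log M)$, as stated in Table 1.1. For $\eta=1$, the construction uses only the sizes $1$, $1/4$, and $1/4-2^{-11}$.

The construction offers $k$ interleaved sequences of small states. Whenever the procedure abandons a group of these sequences, their next states are made slightly smaller. An offline schedule collects these discounts repeatedly, whereas the online procedure must pay to return to an abandoned group. Since $D=O(\log^2M)$, we may assume throughout that $\Delta\le M^{1/6}$.

*Rounds and tracks.* Put

$$J_t=M-t/4,\qquad\lambda_t=\bigl\lfloor\beta(\lfloor J_t\rfloor,r-1)/k\bigr\rfloor.$$

After $x_0$, the trajectory consists of rounds $t=1,\ldots,L$ and a tail. Round $t$ consists of $k$ *cells* of $\lambda_t$ consecutive states each, and its $i$th cell belongs to *track* $i$. The last state of each cell is *marked*. The others are *fillers* of size one. Let $y_t$ be the last index of round $t$, with $y_0=0$.

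*Epochs and tail.* The rounds are grouped into epochs. An epoch starts after round $t_0$, initially $t_0=0$, provided that $J_{t_0}\ge2\sqrt M$. Its number of rounds $T$ is the power of two in $(J_{t_0},2J_{t_0}]$. When no further epoch can start, we set $L=t_0$.

An epoch at most halves $J_t$. Hence $J_t\ge\sqrt M$ for all $t\le L$, and there are at least $\frac14\log M$ epochs. The tail ends at

$$l=y_L+\beta(c^*,r)-1,\qquad c^*=\lfloor J_L+D\rfloor.$$

None of these numbers depends on the procedure.

*Discounts.* For each *scale* $d=4,\ldots,\eta+3$, divide the tracks into $4^d$ equal *groups* of consecutive tracks. Divide each epoch into *periods* of $a_d$ rounds, and define a discount $\delta_d$, by

$$a_d=\frac{128\,T}{\eta\,4^d},\qquad\delta_d=\frac1{8\eta\,4^d}.$$

Each $a_d$ is a power of two between $4$ and $T$.

The *inspection* of round $t$ is the moment at which the forward sweep has just computed the first filler of that round. Let $A$ be a group and $P$ a period of the same scale $d$. We say that $A$ is *neglected* in $P$ if, at the inspection of the last round of $P$, there is a round in the first quarter of $P$ in which no cell of $A$ contains a stored state. In that case, every marked state of $A$ in the last round of $P$ receives the discount $\delta_d$.

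The size of a marked state is $1/4$ minus the sum of its discounts. It lies in $[0.24,0.25]$, is a multiple of $1/(8\eta k)$, and is determined before the state is computed.

We need two estimates. Put $c_t=\lfloor J_t+4M^{1/6}\rfloor$. For large $M$ and $0\le t\le L$,

$$\beta(c_t,r-1)<(k+1)\lambda_t,\qquad\beta(c_t,r-2)<\lambda_t. \tag{2.6}$$

To check the first, divide by $\beta(\lfloor J_t\rfloor,r-1)\ge\sqrt M$. The left side becomes $1+O_r(M^{-1/3})$, and the right side becomes at least $1+M^{-1/6}-O(M^{-1/3})$. The second follows from the first, because $\beta(c_t,r-2)/\beta(c_t,r-1)\le(r-1)/\sqrt M\le1/(k+1)$. In particular $\lambda_t\ge2$, so every cell contains a filler.

PROPOSITION 2.4 (memory held in earlier rounds). *Suppose that the procedure completes the reversal of these rounds and some tail with repetition number at most $r$ and memory at most $M+\Delta$. Then, for $0\le t\le L$ and at every moment past $y_t$, the stored states of rounds $1,\ldots,t$ have total size at least $t/4-1/2$.*

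*Proof.* We use induction on $t$. The assertion is trivial for $t\le2$. Fix $t>2$ and a moment past $y_t$.

Let $1\le s\le t$ and $s'=\max\{s-2,0\}$. Suppose that $y_{s'}\le p<q\le y_s$ and that no state in $(p,q)$ is stored. Restrict the remainder of the schedule to $(p,q)$. This restriction stores states only at moments past $y_{s'}$. By the induction hypothesis, its memory is at most

$$M+\Delta-(s-2)/4+1/2=J_s+\Delta+1.$$

All but at most $2k$ states in $(p,q)$ have size one. Counting $x_p$, the restriction therefore holds at most $c_s$ states at any time. Theorem 2.1 and (2.6) yield

$$q-p<(k+1)\lambda_s. \tag{2.7}$$

If the steps leading to $x_{p+1},\ldots,x_{q-1}$ have already been evaluated twice, they yield

$$q-p<\lambda_s. \tag{2.8}$$

Call one of the rounds $1,\ldots,t$ *regular* if it contains exactly one stored state and that state is marked. We draw three conclusions.

(a) *In consecutive regular rounds, the track of the stored state does not increase.* If rounds $s-1$ and $s$ used tracks $i<i'$, the stored states would have distance $(k-i)\lambda_{s-1}+i'\lambda_s\ge(k+1)\lambda_s$, contradicting (2.7).

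(b) *If $2\le s\le t$ and round $s-1$ contains no stored state, then round $s$ contains a stored filler.* Otherwise (2.7) fails for $p=y_{s-2}$ and $q=y_{s-1}+\lambda_s$.

(c) *If round $s$ is regular, then the cell of its stored state $x_q$ contained a stored state at every inspection of a later round so far.* Otherwise $x_q$ has since been recomputed from a state preceding the cell. Then all steps of the cell have been evaluated twice, and (2.8) fails for $p=q-\lambda_s$.

Consider a maximal sequence of consecutive regular rounds. We claim that its stored states receive the discount of any given group $A$ at most once. Suppose that they received it at the end of a period $P$ and again at the end of a later period $P'$. By (a), the stored state of every round of $P'$ belongs to $A$. By (c), $A$ was not neglected in $P'$, which is a contradiction. The discounts in the sequence therefore total at most $\sum_d4^d\delta_d=1/8$.

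A nonempty round that is not regular contains a stored filler or two stored marked states, so it holds at least $3/8$. By (b), an empty round other than round $t$ holds, together with its successor, at least $1\ge2\cdot3/8$. If $n$ rounds are not regular, they thus hold at least $3(n-1)/8$ in total. The regular rounds form at most $n+1$ maximal sequences. Hence the total size is at least

$$\frac{t-n}4-\frac{n+1}8+\frac{3(n-1)}8=\frac t4-\frac12.\qquad∎$$

Next we describe an offline schedule. Give all states of the tail a common size $\mu\in\{1/4,1\}$, and let $D_i$ be the total discount on track $i$. Store the marked states of track $i$ and the state $x_{y_L}$. By Theorem 2.1, the tail can be computed and reversed with repetition number at most $r$ and total memory at most

$$L/4-D_i+c^*\mu. \tag{2.9}$$

The gap following the checkpoint of track $i$ in round $t$, or following $x_0$ if $t=0$, has length at most $k\lambda_t\le\beta(\lfloor J_t\rfloor,r-1)$. It can be reversed with at most $r-1$ further evaluations of each step and total memory at most $t/4+J_t=M$. Consequently, $S_r(0,l+1)\le M$ whenever (2.9) is at most $M$.

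PROPOSITION 2.5 (accumulated discount). *Under the assumptions of Theorem 2.3 and with $\Delta\le M^{1/6}$, some track satisfies $D_i\ge D$.*

*Proof.* Choose $\mu=1/4$. Since $c^*/4\le J_L$ for large $M$, the quantity (2.9) is at most $M$. The procedure must therefore succeed on this input, and Proposition 2.4 applies.

Consider an epoch of $T$ rounds starting after round $t_0$. Each of its inspections is past $y_{t_0}$. The stored states of the epoch then have total size at most $J_{t_0}+\Delta+1/2$, so their number is at most $8T$. Thus there are at most $8T^2$ pairs consisting of an inspection of the epoch and a state of the epoch stored at that inspection.

Suppose that a group $A$ of scale $d$ is not neglected in a period $P$. For each round $s$ in the first quarter of $P$, some state in a cell of $A$ in that round is stored at the last inspection of $P$. The forward sweep recomputes nothing, so this state is stored at the inspection of every round $t$ in the second half of $P$. We obtain $a_d^2/8$ pairs, all satisfying

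$$a_d/4<t-s<a_d.$$

These ranges are disjoint for different scales. Hence different triples $(d,A,P)$ give disjoint sets of pairs.

The epoch contains $4^dT/a_d$ combinations $(A,P)$ of scale $d$. Let $f_d$ be the fraction of them in which $A$ is not neglected. Then

$$8T^2\ge\sum_d f_d\,\frac{4^dT}{a_d}\cdot\frac{a_d^2}8=\frac{16T^2}{\eta}\sum_df_d,$$

so $\sum_df_d\le\eta/2$. The discount of this epoch, averaged over the tracks, is

$$\sum_d(1-f_d)\frac T{a_d}\,\delta_d=2^{-10}\sum_d(1-f_d)\ge2^{-11}\eta.$$

Summing over at least $\frac14\log M$ epochs shows that the average of the $D_i$ is at least $D$. ∎

*Proof of Theorem 2.3.* Now choose $\mu=1$. The discounts do not change, because they are determined before the procedure sees the tail. For the track given by Proposition 2.5, the quantity (2.9) is at most $L/4-D+c^*\le M$. The procedure must therefore succeed on this input as well.

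Restrict its schedule to $(y_L,l+1)$. Since $l+1-y_L>\beta(c^*-1,r)$, Theorem 2.1 shows that at some moment past $y_L$ it stores at least $c^*-1$ states of the tail. Proposition 2.4 applies at that moment and gives

$$M+\Delta\ge\frac L4-\frac12+c^*-1\ge M+D-3.\qquad∎$$

## 3. Computational aspects.

Algorithm I uses the numbers $S_{r-1}(p,q)$, which are minima over arbitrary schedules. A finite search determines them, but we do not claim that this is efficient. They can be replaced by the values of a dynamic program of the kind used in [1, 5]. Put $\hat S_0=S_0$ and $\hat S_r(p,p+1)=0$. For $r\ge1$ and $q>p+1$, set

$$\hat S_r(p,q)=\min\Bigl\{\hat S_{r-1}(p,q-1),\ \min_{p<s<q-1}\max\bigl\{\hat S_{r-1}(p,s),\ m_s+\hat S_r(s,q)\bigr\}\Bigr\}.$$

Unfolding the recursion shows that $\hat S_r(p,q)$ is the minimum of $\max_i\bigl(v_i+\hat S_{r-1}(p_i,p_{i+1})\bigr)$ over all chains from $p$ to $q-1$. Induction on $r$ with Proposition 2.1 therefore gives

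$$S_r\le\hat S_r\le S_r+r.$$

Suppose that Algorithm I uses $\hat S$ and the corresponding schedules. The justification of step 2 and Proposition 2.3 remain valid. In the induction step of Theorem 2.2, the tested quantity grows by at most $r-1$. Hence this variant obeys the same memory bound and has repetition number at most $r$ whenever $S_r(0,l+1)\le M-r+1$. The table requires $O(rl^3)$ arithmetic operations on the sizes. Polynomial bookkeeping thus costs at most $r-1$ further units of memory.

## 4. Conclusion and outlook.

When the sizes of the states are revealed during the integration, the optimal offline repetition number can no longer be attained online with the same memory. It can always be attained with polylogarithmically many additional checkpoints, so the relative overhead tends to zero. For sizes on a fixed dyadic grid with $\kappa\ge2^{11}$, the additional memory is $\Theta(\log M)$ for every fixed $r\ge2$.

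For arbitrary sizes, our bounds $\Omega(\log^2M)$ and $O(\log^3M)$ differ by one logarithm, and we have not determined the exact order. The results are asymptotic. Their constants are large and have not been optimized, and we report no numerical experiments. Finally, our guarantee concerns the repetition number. It remains open whether a similar amount of additional memory suffices to match the total number of evaluations, the finer criterion used in [11].
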